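\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,a4wide}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newenvironment{pf}{\noindent\textit{Proof}\ }{\hfill$\square$\bigskip}
\newcommand{\E}{\mathbb{E}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\begin{center}
{\Large\sc When is the roll call interpretation of the\\[1mm]
Shapley value approximately correct?}

\bigskip
{\tt Claude. Autonomous unpublished manuscript}

\bigskip
{\sc Abstract}
\end{center}
{\small
In a roll call with uniformly random order, pivot probabilities equal the Shapley value in all simple games if and only if votes are exchangeable. We characterize the vote distributions for which this equality holds approximately, with bounds that do not depend on the number of players. Let $\eps$ be the largest additive error for any one player in any simple game. It is small if and only if the set of supporters can be enclosed, with high probability, between two exchangeable random coalitions that differ in a small expected share of the players. If $\sigma$ is the least possible sum of failure probability and expected share, then $\eps\le 8\sigma$ and $\sigma\le 218\,(\eps\ln(e/\eps))^{1/3}$. Neither exponent can be improved. For weighted voting games a strictly weaker condition is necessary and sufficient: every group of bounded size must vote almost like a randomly drawn group. The largest error can tend to zero on weighted games while it tends to one on simple games.

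\begin{description}
\item[Keywords:] Shapley value; Shapley-Shubik index; roll call model; approximate exchangeability; stochastic dominance
\item[JEL codes:] C71; D70; D72
\end{description}
}

\section{Introduction}

The \emph{Shapley-Shubik index (SSI)} is the Shapley value of a voting game, and its use as a measure of power rests largely on a roll call story. Players announce their votes in random order. One of them is \emph{pivotal}: the outcome is open before this player speaks and settled afterwards. \citet{SS54} obtained their index as the probability of being pivotal when everybody votes alike. \citet{MS64} noted, and \citet{FM96} proved, that independent and identically distributed votes lead to the same numbers. \citet[Prop.~4]{Hu06} extended this to all \emph{exchangeable} votes; see also \citet{Ku16}. \citet{KN18} established the converse: no other vote distribution reproduces the SSI in all simple games.

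Exact exchangeability is a demanding assumption. It fails once a single member is slightly more inclined to agree than the others, or once neighbors influence each other a little. Anybody who applies the index therefore needs to know when it is \emph{close} to the pivot probabilities, and needs an answer that does not deteriorate with the size of the assembly. The exact theorem does not supply one, and the two obvious guesses are wrong. Closeness to an exchangeable distribution in total variation is not necessary. And it is not sufficient that the votes arise from exchangeable ones by changing each vote with small probability. Examples follow Theorem~\ref{thm1}.

This paper identifies the right condition. We keep the uniformly random order, drawn independently of the votes, and let $\eps$ be the largest absolute difference between a player's pivot probability and SSI in any simple game. An \emph{exchangeable bracket} consists of two exchangeable random coalitions $S^-$ and $S^+$ that are meant to enclose the set $S$ of supporters. One may think of $S^-$ as firm supporters, of the players outside $S^+$ as firm opponents, and of the rest as waverers who behave in an arbitrary way. Let $\sigma$ be the least possible sum of the expected share of waverers and the probability that $S^-\subseteq S\subseteq S^+$ fails. Our main result is that
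\[
 \eps/8\;\le\;\sigma\;\le\;218\,\bigl(\eps\ln(e/\eps)\bigr)^{1/3}
\]
for every vote distribution and every number of players. Both exponents are optimal. The case $\eps=0$ is the theorem of Hu and of Kurz and Napel. As in that case, necessity is the harder direction.

Most applications concern weighted voting games. The exact theorem is the same for them as for all simple games, because unanimity games are weighted and span the space of games. The approximate theorem is not. We show that the largest individual error in weighted games vanishes if and only if, in the limit, every group of bounded size votes like a randomly drawn group. This can hold while, in some simple game, a player with an SSI near zero is pivotal with probability near one.

Besides \citet{KN18}, the closest earlier work is that of \citet{MM13}, who characterize exact coincidence of the Shapley value and a reliability importance index under dependent lifetimes. \citet{HKM06} found that weighted rules are special under dependent votes in a different respect, namely information aggregation. \citet{DGJSV10} showed that the acceptance probability of a weighted rule hardly changes if fair coins are only $k$-wise independent for a large constant $k$. From that literature we borrow the separate treatment of heavy and light players. Our main proof uses the classical commutation relation between up and down operators on the Boolean lattice \citep[see][]{Pr82}, the Bernoulli-Laplace urn \citep[see][]{DS87}, and a coupling theorem of \citet{St65}.

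\section{Preliminaries}

Let $N=\{1,\dots,n\}$ with $n\ge2$. We abbreviate $S\cup\{i\}$ and $S\setminus\{i\}$ by $S+i$ and $S-i$. Denote by $\M$ the set of all functions $g\colon 2^N\to[0,1]$ that are \emph{monotone}, i.e., $S\subseteq T$ implies $g(S)\le g(T)$. A \emph{simple game} is a function $v\in\M$ with values in $\{0,1\}$, $v(\varnothing)=0$, and $v(N)=1$. It is \emph{weighted} if there are weights $w_j\ge0$ and a quota $q$ such that $v(S)=1$ iff $w(S):=\sum_{j\in S}w_j\ge q$. The \emph{unanimity games} $u_T$ for $T\neq\varnothing$, in which exactly the supersets of $T$ win, are weighted.

In a \emph{roll call} the set $S$ of supporters is drawn from a probability distribution $p$ on $2^N$. Players are called in a uniformly random order that is independent of $S$. It is convenient to rearrange them afterwards: list the supporters in the order in which they were called, followed by the opponents in reverse order. Let $C_m$ consist of the first $m$ players in this list and let $P_i$ be the set of players listed before $i$. Given $S$, the \emph{chain} $C_0\subset\dots\subset C_n$ is uniformly distributed on the maximal chains that contain $S$.

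If $i\in S$, then $P_i$ is the set of supporters called before $i$. If $i\notin S$, then $P_i$ is the union of $S$ and the players called after $i$, which is the largest support still attainable after $i$'s ``no''. In both cases $i$ is pivotal iff $P_i$ loses and $P_i+i$ wins. So $i$'s pivot probability is
\begin{equation}\label{eq:phi}
 \varphi^p_i(v)=\E_p\bigl[v(P_i+i)-v(P_i)\bigr].
\end{equation}
We use this formula for arbitrary functions $v$ too. It makes $\varphi^p$ a random order value in the sense of \citet{We88}. The \emph{Shapley value} $\varphi$ is given by the same formula for a uniformly random chain.

Distribution $p$ is \emph{exchangeable} if $p(S)$ depends only on $|S|$. The chain is then uniform, and so $\varphi^p=\varphi$. For general $p$, let $\bar p$ be the exchangeable distribution under which $|S|$ has the same law as under $p$. For $f\colon2^N\to\mathbb R$, let $\bar f(s)$ be the mean of $f$ over the coalitions of size $s$, and put
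\begin{equation}\label{eq:mu}
 \mu(f)=\E_p f(S)-\E_{\bar p}f(S)=\E_p\bigl[f(S)-\bar f(|S|)\bigr].
\end{equation}
In particular, $\varphi_i^p(v)-\varphi_i(v)=\mu(f)$ for $f(S)=\E[v(P_i+i)-v(P_i)\mid S]$. The \emph{error} of the roll call interpretation is
\[
 \eps(p)=\max_{v\text{ simple}}\ \max_{i\in N}\ \bigl|\varphi^p_i(v)-\varphi_i(v)\bigr|.
\]
We write $\eps_w(p)$ if the maximum is restricted to weighted games.

An \emph{exchangeable bracket} for $p$ is a triple $(S^-,S,S^+)$ of random coalitions on a common probability space such that $S$ has law $p$ and each of $S^-$ and $S^+$ has an exchangeable law. Nothing else is required of the joint distribution. Define
\begin{equation}\label{eq:sigma}
 \sigma(p)=\min\Bigl\{\Pr\bigl(S^-\subseteq S\subseteq S^+\text{ fails}\bigr)+\tfrac1n\,\E|S^+\setminus S^-|\Bigr\},
\end{equation}
where the minimum is over all exchangeable brackets. It exists because their laws form a nonempty polytope. Clearly $\sigma(p)=0$ iff $p$ is exchangeable.

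We will use the following form of \citet[Thm.~11]{St65}, which on a finite set is a case of the max-flow min-cut theorem. If $\eta\ge0$ and random coalitions $X$ and $Y$ satisfy $\E v(X)\le\E v(Y)+\eta$ for all simple games $v$, then they can be coupled so that $\Pr(X\not\subseteq Y)\le\eta$.

\section{Results}

We begin with sufficiency of a narrow bracket.

\begin{lemma}\label{lem:lip}
If $g\in\M$ and $\bar g(s+1)-\bar g(s)\le1/n$ for all $s<n$, then $|\mu(g)|\le2\sigma(p)$.
\end{lemma}

\begin{pf}
Take an optimal bracket. Exchangeability gives $\E g(S^+)=\E\bar g(|S^+|)$, so
\[
 \mu(g)=\E\bigl[g(S)-g(S^+)+\bar g(|S^+|)-\bar g(|S|)\bigr].
\]
The integrand is at most $|S^+\setminus S^-|/n$ if $S^-\subseteq S\subseteq S^+$, and at most $2$ otherwise. The lower bound follows in the same way from $S^-$.
\end{pf}

\begin{proposition}\label{prop:suff}
$\eps(p)\le8\sigma(p)$ for every distribution $p$.
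\end{proposition}

\begin{pf}
Fix $i\in N$ and $f\in\M$, and define
\[
 g(S)=\one_{i\in S}\,\E[f(P_i)\mid S],\qquad
 g'(S)=1-\one_{i\notin S}\,\E[1-f(P_i)\mid S].
\]
For a fixed calling order and a fixed vote of $i$, the set $P_i$ grows with $S$. Moreover $g(S)=0$ if $i\notin S$, and $g'(S)=1$ if $i\in S$. Hence $g,g'\in\M$. In terms of a uniform chain, their means over coalitions of size $s$ are $\E[\one_{i\in C_s}f(P_i)]$ and $1-\E[\one_{i\notin C_s}(1-f(P_i))]$. Both rise by at most $1/n$ per step, because $i$ takes each position with probability $1/n$. So Lemma~\ref{lem:lip} applies to $g$ and $g'$.

Now use $\E[f(P_i)\mid S]=g(S)+g'(S)-\one_{i\in S}$ for $f(T)=v(T+i)$ and for $f=v$, and subtract. The indicator cancels, and $\varphi^p_i(v)-\varphi_i(v)$ becomes a sum of four terms of absolute value at most $2\sigma(p)$.
\end{pf}

For the converse we must recover information on $S$ from information on pivots. Consider the linear operators
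\[
 (Df)(S)=\frac1{|S|}\sum_{j\in S}f(S-j),\qquad
 (Uf)(S)=\frac1{n-|S|}\sum_{j\notin S}f(S+j),
\]
with $(Df)(\varnothing)=(Uf)(N)=0$. Both are nilpotent. So we can define
\[
 R_+=(I-U)^{-1}U\quad\text{and}\quad R=(I-D)^{-1}+R_+ .
\]
Expanding the inverses as geometric series shows that $(Rf)(S)=\E\bigl[\sum_{m=0}^nf(C_m)\mid S\bigr]$. Pivot probabilities control these sums along the whole chain. To state this, let $\|f\|$ be the infimum of $\sum_j|a_j|$ over all finite representations $f=\sum_ja_jg_j$ with $g_j\in\M$. This is a version of the variation norm of \citet{AS74}.

\begin{lemma}\label{lem:chain}
$|\mu(Rf)|\le n\,\eps(p)\,\|f\|$ for all $f\colon2^N\to\mathbb R$.
\end{lemma}

\begin{pf}
Every $g\in\M$ equals $\int_0^1\one_{g>t}\,dt$ and hence is a convex combination of simple games and constants. Constants contribute nothing, so it suffices to show $|\mu(Rv)|\le n\eps(p)$ for a simple game $v$. Put $v_i(T)=\one_{i\in T}\,v(T-i)$. This is a simple game or identically zero, and $\varphi^p_i(v_i)=\E_p v(P_i)$. The sets $P_1,\dots,P_n$ are $C_0,\dots,C_{n-1}$ in some order, and $v(C_n)=1$. Hence $\mu(Rv)=\sum_{i}\bigl[\varphi^p_i(v_i)-\varphi_i(v_i)\bigr]$.
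\end{pf}

It remains to undo the summation along the chain without losing a factor that grows with $n$. Write $s=|S|$ and $c=(s+1)(n-s)$, and let functions of $s$ act as multiplication operators. Define
\[
 (\Delta f)(S)=\sum_{j\in S}\sum_{l\notin S}\bigl[f(S)-f(S-j+l)\bigr]
 \quad\text{and}\quad H_t=e^{-t\Delta}\quad(t\ge0).
\]
Equivalently, $\Delta f=\sum_\tau(f-f\circ\tau)$ with $\tau$ running through all transpositions of $N$. So $H_t$ is a convex combination of relabelings of the players. It maps $\M$ into $\M$ and leaves the means $\bar f(s)$ unchanged. Both $\Delta$ and $H_t$ commute with $D$, $U$, and $R$. The key to the proof is the following identity.

\begin{lemma}\label{lem:id}
$\Delta R_+=R\,\bigl[c\,U(I-D)+(n-2s)\bigr]$.
\end{lemma}

\begin{pf}
Let $(Jf)(S)=\sum_{j\in S}\sum_{l\notin S}f(S-j+l)$, so that $\Delta=s(n-s)-J$. The definitions give
\[
 c\,UD=(n-s)+J\qquad\text{and}\qquad D\,c\,U=s+J,
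\]
including at $\varnothing$ and $N$. Since $UD$ links only coalitions of equal size, it commutes with $c$. Therefore
\[
 (I-UD)\,c=\Delta\qquad\text{and}\qquad(I-D)\,c\,U=c\,U(I-D)+(n-2s).
\]
Moreover $R(I-D)=I+(I-U)^{-1}U(I-D)=(I-U)^{-1}(I-UD)$. The right-hand side of the claim thus equals $R(I-D)\,c\,U=(I-U)^{-1}\Delta U=\Delta R_+$.
\end{pf}

We also need to know that a short period of random relabeling almost symmetrizes a function that is insensitive to the loss of a random supporter. The proof is in the appendix.

\begin{lemma}\label{lem:mix}
Let $0<\delta\le1$ and $t_0=\frac2n\ln\frac1\delta$. If $f\in\M$ satisfies $f-Df\le\frac1{\delta n}$ everywhere, then $(H_{t_0}f)(S)\ge\bar f(|S|)-10\delta$ for all $S\subseteq N$.
\end{lemma}

\begin{proposition}\label{prop:nec}
For every distribution $p$ and every $0<\delta\le1$,
\[
 \sigma(p)\le42\,\delta+176\,\eps(p)\,\frac{\ln(e/\delta)}{\delta^2}.
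\]
\end{proposition}

\begin{pf}
Write $\eps=\eps(p)$, $r=\lceil\delta n\rceil$, and $A=\frac1r(I+D+\dots+D^{r-1})$.

We first collect some bounds on norms. Operator $D$ maps $\M$ into $\M$: rank the players at random and delete the highest ranked member of each nonempty coalition, which preserves inclusions. By the analogous argument, $Ug$ belongs to $\M$ for $g\in\M$ once its value at $N$ is reset to $1$. The reset does not affect $c\,Ug$. As $\M$ is closed under products, we have $\|fg\|\le\|f\|\,\|g\|$. Hence $\|c\|\le\|s+1\|\,\|n-s\|\le4n^2$ and, for all $f$,
\begin{equation}\label{eq:norms}
 \|c\,Uf\|\le4n^2\|f\|,\qquad\|(n-2s)f\|\le3n\|f\|,\qquad\|H_tf\|\le\|f\|.
\end{equation}

Fix a simple game $v$, and put $f=A^2v$ and $h=(I-D)f$. Then $f\in\M$, and $f\le v$ because $Dg\le g$ on $\M$. From $(I-D)A=\frac1r(I-D^r)$ we get
\[
 h=\frac{Av-D^rAv}{r}\qquad\text{and}\qquad(I-D)h=\frac{v-2D^rv+D^{2r}v}{r^2}.
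\]
So $h\le1/r$ everywhere, $\|h\|\le2/r$, and $\|(I-D)h\|\le4/r^2$. By (\ref{eq:norms}), the function $g=c\,U(I-D)h+(n-2s)h$ satisfies
\[
 \|g\|\le\frac{16n^2}{r^2}+\frac{6n}r\le\frac{22}{\delta^2}.
\]
Now $f=(I-D)^{-1}h=Rh-R_+h$, and $\Delta R_+h=Rg$ by Lemma~\ref{lem:id}. Take $t_0$ from Lemma~\ref{lem:mix} and use $I-H_{t_0}=\int_0^{t_0}H_t\Delta\,dt$ to obtain
\[
 f-H_{t_0}f=R\Bigl[h-H_{t_0}h-\int_0^{t_0}H_tg\,dt\Bigr].
\]
Lemma~\ref{lem:chain} yields
\[
 |\mu(f-H_{t_0}f)|\le n\eps\Bigl(\frac4r+\frac{22\,t_0}{\delta^2}\Bigr)\le44\,\eps\,\frac{\ln(e/\delta)}{\delta^2}.
\]
Lemma~\ref{lem:mix} and eq.~(\ref{eq:mu}) give $\mu(H_{t_0}f)\ge-10\delta$. With $\eta=10\delta+44\,\eps\,\delta^{-2}\ln(e/\delta)$ we conclude that
\begin{equation}\label{eq:dom}
 \E_pv(S)\ \ge\ \E_pf(S)\ \ge\ \E_{\bar p}(A^2v)(S)-\eta .
\end{equation}

Let $S^-$ arise from a coalition with law $\bar p$ by deleting $j_1+j_2$ random members, or all members if there are fewer. Here $j_1$ and $j_2$ are drawn independently and uniformly from $\{0,\dots,r-1\}$. The law of $S^-$ is exchangeable and does not depend on $v$. We have $\E v(S^-)=\E_{\bar p}(A^2v)(S)$ and $\E|S^-|\ge\E_p|S|-(r-1)\ge\E_p|S|-\delta n$. Since (\ref{eq:dom}) holds for all simple games, Strassen's theorem provides a coupling with $\Pr(S^-\not\subseteq S)\le\eta$.

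Interchanging ``yes'' and ``no'' replaces $S$ by $N\setminus S$ and each simple game by its dual $T\mapsto1-v(N\setminus T)$. It changes neither pivots nor Shapley values, so the law of $N\setminus S$ also has error $\eps$. Applying the above to it and taking complements gives an exchangeable $S^+$ with $\E|S^+|\le\E_p|S|+\delta n$ and $\Pr(S\not\subseteq S^+)\le\eta$. Draw $S^-$ and $S^+$ independently given $S$. The resulting bracket fails with probability at most $2\eta$, and
\[
 \E|S^+\setminus S^-|=\E|S^+|-\E|S^-|+\E|S^-\setminus S^+|\le2\delta n+2\eta n .
\]
Thus $\sigma(p)\le2\delta+4\eta$.
\end{pf}

Optimizing $\delta$ produces a cube root. The next result, proved in the appendix, shows that this cannot be avoided. In the distributions that it uses, the relative enthusiasm of two parties oscillates with the total number of supporters.

\begin{proposition}\label{prop:sharp}
For infinitely many $n$ there is a distribution $p_n$ for $n$ players such that $\eps(p_n)=O(n^{-3/2})$ and $\sigma(p_n)=\Omega(n^{-1/2}/\ln n)$.
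\end{proposition}

Propositions~\ref{prop:suff}--\ref{prop:sharp} combine to give the main result.

\begin{theorem}\label{thm1}
For every number of players and every vote distribution $p$,
\[
 \frac{\eps(p)}8\ \le\ \sigma(p)\ \le\ 218\Bigl(\eps(p)\ln\frac e{\eps(p)}\Bigr)^{1/3},
\]
where the right-hand side is read as $0$ if $\eps(p)=0$. No bound $\eps=O(\sigma^\alpha)$ with $\alpha>1$ and no bound $\sigma=O(\eps^\alpha)$ with $\alpha>1/3$ holds uniformly in $n$ and $p$.
\end{theorem}

\begin{pf}
The first inequality is Proposition~\ref{prop:suff}. For the second, choose $\delta=(\eps\ln(e/\eps))^{1/3}\in[\eps,1]$ in Proposition~\ref{prop:nec}, or let $\delta\to0$ if $\eps=0$. If $p(N)=1-t$ and $p(\{1\})=t$, then $S^-=S^+=N$ shows $\sigma(p)\le t$, while player~2 in $u_{\{1,2\}}$ shows $\eps(p)\ge t/2$. This and Proposition~\ref{prop:sharp} prove the last sentence.
\end{pf}

The theorem covers heterogeneous and interacting voters. Suppose that a common shock $x\in[0,1-\delta]$ is drawn. Suppose also that each player $j$'s probability of voting ``yes'', given $x$ and the votes of players $1,\dots,j-1$, always lies in $[x,x+\delta]$. Generate the votes from independent uniform variables $V_j$, and let $S^-=\{j:V_j\le x\}$ and $S^+=\{j:V_j\le x+\delta\}$. Then $\sigma(p)\le\delta$, so the SSI errs by at most $8\delta$ for every player in every simple game.

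A special case shows that total variation is the wrong yardstick. Let votes be independent, with ``yes'' probability $\frac12$ in one half of the assembly and $\frac12+n^{-1/4}$ in the other. Then $\eps(p)\le8n^{-1/4}$. Yet the second half supplies more supporters than the first with probability tending to $1$. Under any exchangeable distribution this has probability at most $\frac12$.

The inclusions in (\ref{eq:sigma}) cannot be replaced by a small probability of disagreement either. Following the `tribes' construction of \citet{BL90}, take $4^b$ districts of $b$ players each, and let a proposal pass iff it has a supporter in every district. Toss fair coins, and then let every district without a supporter switch to ``yes'' unanimously. Each vote changes with probability $2^{-b}$ only. But the proposal now always passes, whereas independent votes with a fixed ``yes'' probability $x<\frac34$ pass it with probability $(1-(1-x)^b)^{4^b}\to0$ as $b\to\infty$. So, with high probability, the chain wins after at most $(\frac12+o(1))n$ steps under $p$ and needs at least $(\frac34-o(1))n$ steps under $\bar p$. Lemma~\ref{lem:chain} gives $\eps(p)\ge\frac14-o(1)$.

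\medskip
We turn to weighted games. Let $\lambda_k(p)$ be the largest total variation distance between the laws of $S\cap K$ under $p$ and under $\bar p$, taken over all $K\subseteq N$ with $|K|\le k$. It measures how well the votes of up to $k$ given players can be told apart from those of equally many randomly drawn players.

\begin{proposition}\label{prop:weighted}
\textnormal{(a)} $\eps_w(p)\le2\lambda_{2l^3}(p)+28/l$ for every $p$ and every integer $l\ge2$.

\noindent\textnormal{(b)} For every $k$ there is a constant $\kappa_k$, independent of $n$ and $p$, such that $\lambda_k(p)\le\kappa_k\,\eps_w(p)$.
\end{proposition}

\begin{pf}
(a) Put $\lambda=\lambda_{2l^3}(p)$. The claim is trivial if $n\le2l^3$, so let $n>2l^3$. Fix a weighted game and a player $i$, and let $Z=w(P_i)$. Player $i$ is pivotal iff $q-w_i\le Z<q$. So it suffices to show that, for all $a\in\mathbb R$,
\begin{equation}\label{eq:kolm}
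 \bigl|\Pr\nolimits_p(Z\ge a)-\Pr\nolimits_{\bar p}(Z\ge a)\bigr|\le\lambda+14/l .
\end{equation}
The relative order of a group $K$ in the chain is determined by $S\cap K$ and the calling order. If $|K|\le2l^3$, its laws under $p$ and $\bar p$ are therefore within distance $\lambda$.

Let $G$ consist of $l^2$ players of largest weight in $N-i$, and let $W$ be the total weight of the other players in $N-i$. If $W=0$, then (\ref{eq:kolm}) follows by taking $K=G+i$. Otherwise draw $j_1,\dots,j_{l^3}$ independently from these other players, with probabilities proportional to weight, and put
\[
 Z'=w(P_i\cap G)+\frac W{l^3}\,\bigl|\{m:j_m\in P_i\}\bigr|.
\]
Given the chain, $Z'$ has mean $Z$ and variance at most $W^2/(4l^3)$. So $|Z-Z'|>W/(4l)$ has probability at most $4/l$. Given the sample, $Z'$ depends on the relative order of at most $1+l^2+l^3\le2l^3$ players. Passing from $Z$ to $Z'$, from $p$ to $\bar p$, and back to $Z$ gives
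\[
 \Pr\nolimits_{\bar p}\Bigl(Z\ge a+\frac W{2l}\Bigr)-\lambda-\frac8l\ \le\ \Pr\nolimits_p(Z\ge a)\ \le\ \Pr\nolimits_{\bar p}\Bigl(Z\ge a-\frac W{2l}\Bigr)+\lambda+\frac8l .
\]

It remains to show $\Pr_{\bar p}(Z\in Y)\le6/l$ for every interval $Y$ of length $W/(2l)$. Generate the uniform chain by independent uniform arrival times in $[0,1]$. Let $Z(t)$ be the weight of the players in $N-i$ who arrive before time $t$. Then $\Pr_{\bar p}(Z\in Y)$ is the expected length of the interval $\{t:Z(t)\in Y\}$. Cut $[0,1]$ into $l$ equal blocks, and call a block light if weight at most $W/(2l)$ from $N-i$ arrives in it. All blocks contained in that interval are light. So its length is at most $2/l$ plus the total length of the light blocks.

Reduce all weights in $G$ to the smallest of them, $\omega$ say. Then $N-i$ has total weight $W'=l^2\omega+W$, and no single weight exceeds $\omega\le W'/l^2$. The reduced weight arriving in a given block has mean $W'/l$ and variance at most $\omega W'/l\le W'^2/l^3$. It is at most $W'/(2l)$ if the block is light. By Chebyshev's inequality this has probability at most $4/l$, which gives the bound $6/l$.

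(b) Let $1\le|K|\le2k$ and let $p_K$ be the law of $S\cap K$. For $T\subseteq K$, pivot probabilities in $u_T$ are those of a roll call among $K$ alone with distribution $p_K$. Consider the signed measures $\nu$ on $2^K$ that give total mass zero to the coalitions of each size. The linear map $\nu\mapsto(\varphi_i^\nu(u_T))_{i\in T\subseteq K}$ is injective on this space. Indeed, adding a small multiple of a kernel element to the uniform distribution gives a distribution with zero error on unanimity games, hence by linearity on all games. It is exchangeable by \citet{KN18} or Theorem~\ref{thm1}, so the kernel element vanishes.

The space has finite dimension, so $p_K$ is within total variation distance $\kappa'_k\,\eps_w(p)$ of an exchangeable distribution on $2^K$, with $\kappa_k'$ depending on $k$ only. Now take distinct players $i_1,\dots,i_m$ with $m\le k$ and a permutation $\rho$ of $N$. Let $K$ consist of these players and their images. It follows that the vote vectors of $(i_1,\dots,i_m)$ and $(\rho(i_1),\dots,\rho(i_m))$ have laws within distance $2\kappa'_k\,\eps_w(p)$ under $p$. Averaging over $\rho$ proves the claim.
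\end{pf}

Conditions on small groups can be met by distributions with few vote patterns. These are unsuitable for general simple games:

\begin{proposition}\label{prop:support}
Let $0<a\le b\le1$. Suppose that at most $M$ coalitions have positive probability under $p$, and let $\gamma=\Pr_p(an\le|S|\le bn)$. Then
\[
 \eps(p)\ge\gamma(1-b)-\frac{1+\ln M}{an}.
\]
\end{proposition}

\begin{pf}
We may assume $\gamma>0$. Let a coalition win in $v$ iff it contains some $T$ with $p(T)>0$ and $an\le|T|\le bn$. Under $p$ the sum $\sum_{m<n}v(C_m)$ has expectation at least $\gamma(1-b)n$. Under $\bar p$, coalition $C_m$ contains a given such $T$ with probability at most $(m/n)^{an}\le e^{-a(n-m)}$. So the expectation is then at most $\int_0^\infty\min\{1,Me^{-ax}\}\,dx=(1+\ln M)/a$. Now apply Lemma~\ref{lem:chain}.
\end{pf}

\begin{theorem}\label{thm2}
Let $p_1,p_2,\dots$ be vote distributions for arbitrary numbers of players. Then $\eps_w(p_j)\to0$ if and only if $\lambda_k(p_j)\to0$ for every fixed $k$. There is a sequence with $\eps_w(p_j)\to0$ and $\eps(p_j)\to1$.
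\end{theorem}

\begin{pf}
The equivalence follows from Proposition~\ref{prop:weighted}. For the example we use the polynomial construction of $k$-wise independent variables \citep{Jo74}. Let $k=2^j$ and $n=2^k$. Identify $N$ with the field of $n$ elements and fix a subset of size $n/k$. Draw a uniformly random polynomial of degree less than $k$, and let $i$ vote ``yes'' iff its value at $i$ lies in that subset. Any $k$ votes are independent with ``yes'' probability $1/k$. So $\lambda_k(p_j)=0$ and $\eps_w(p_j)\to0$. Proposition~\ref{prop:support} applies with $M=n^k$, $a=1/(2k)$, and $b=2/k$, where $\gamma\ge1-4k/n$ by Chebyshev's inequality. It gives $\eps(p_j)\to1$.
\end{pf}

Theorems~\ref{thm1} and~\ref{thm2} say what has to be assumed in order to read the SSI as an approximate pivot probability. For weighted rules it is an assumption about small groups only. For arbitrary rules it is an assumption about the assembly as a whole, and low-dimensional spatial models with contested votes violate it. Namely, if proposals are points in $\mathbb R^d$ with $d\le n$ and each player approves those in a fixed half-space, then there are at most $(en/d)^d$ vote patterns. Let $d=o(n)$, and let the share of supporters lie in a fixed interval $[a,b]\subset(0,1)$ with probability bounded away from zero. Proposition~\ref{prop:support} then keeps $\eps(p)$ bounded away from zero for large $n$, wherever the players are located.

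Two questions remain open. One is whether the logarithm in Theorem~\ref{thm1} is needed. The other concerns the sum of all players' errors, while our theorems concern the largest individual error. A narrow bracket is necessary for this sum to be small in all simple games, but it is not sufficient. In the example with ``yes'' probabilities $\frac12$ and $\frac12+n^{-1/4}$, let passage require a quarter of each half of the assembly. The pivot then belongs to the more reluctant half with probability tending to one, although the SSI assigns $\frac12$ to each half.

\appendix
\section*{Appendix}

\subsection*{Proof of Lemma~\ref{lem:mix}}

Fix $S$ and put $s=|S|$. The cases $s=0$ and $s=n$ are trivial. Let $F(a,b)$ be the mean of $f$ over the coalitions with $a$ members in $S$ and $b$ members outside $S$. It is nondecreasing in both arguments. Put $G(b)=F(s-b,b)$ for $0\le b\le\min\{s,n-s\}$. For $b\ge1$, averaging the hypothesis over the coalitions of type $(s-b,b)$ and dropping the nonnegative contribution of members of $S$ gives
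\[
 \frac bs\,\bigl[F(s-b,b)-F(s-b,b-1)\bigr]\le\frac1{\delta n}.
\]
Since $G(b-1)\ge F(s-b,b-1)$, it follows that $G(b)-G(b-1)\le1/(\delta b)$. Hence
\begin{equation}\label{eq:G}
 G(b')-G(b)\le\min\Bigl\{1,\frac{b'-b}{\delta(b+1)}\Bigr\}\quad\text{whenever }b\le b'.
\end{equation}

We have $(H_tf)(S)=\E f(S_t)$ for the Markov process that starts at $S_0=S$ and swaps each pair of a member and a non-member at rate $1$. The law of $S_t$ is invariant under permutations that map $S$ to itself. So $(H_tf)(S)=\E G(B_t)$ with $B_t=|S_t\setminus S|$. This process moves from $b$ to $b+1$ at rate $(s-b)(n-s-b)$ and to $b-1$ at rate $b^2$. The rates differ by $s(n-s)-nb$. Therefore $\E B_t=\beta(1-e^{-nt})$ with $\beta=s(n-s)/n$.

Let $B'_t$ be the same birth-and-death process started from a uniformly random coalition of size $s$. At all times it is hypergeometric with mean $\beta$ and variance at most $\beta$, and $\E G(B'_t)=\bar f(s)$. Let the two processes run independently until they meet and together afterwards. Then $B:=B_{t_0}$ and $B':=B'_{t_0}$ satisfy $B\le B'$ and $\E[B'-B]=\beta\delta^2$. We need to show $\E[G(B')-G(B)]\le10\delta$.

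If $\beta\le2/\delta$, this expectation is at most $\Pr(B\ne B')\le\beta\delta^2\le2\delta$. If $\beta>2/\delta$, then the inequalities of Chebyshev and Markov give
\[
 \Pr(B<\beta/4)\le\Pr(B'<\beta/2)+\Pr(B'-B>\beta/4)\le4/\beta+4\delta^2\le6\delta .
\]
By (\ref{eq:G}), the event $B\ge\beta/4$ contributes at most $4\,\E[B'-B]/(\delta\beta)=4\delta$. \hfill$\square$

\subsection*{Proof of Proposition~\ref{prop:sharp}}

Let $L$ be a large integer and $n=4L^2$. All implied constants below are absolute. Put $z_j=1$ for $j\le n/2$ and $z_j=-1$ otherwise, and let $z(S)=\sum_{j\in S}z_j$. Define $\Gamma(x)=\sin^4(\pi x)$ on $[L,3L]$ and $\Gamma(x)=0$ elsewhere. This function has three continuous derivatives, bounded independently of $L$. Set
\[
 \gamma_k=\Gamma(k/L)\qquad\text{and}\qquad\theta_k=L^2(\gamma_{k+1}-2\gamma_k+\gamma_{k-1})=\Gamma''(k/L)+O(1/L).
\]
Both sequences are bounded and vanish outside $[n/4,3n/4]$. Moreover $\theta_{k+1}-\theta_k=O(1/L)$ and $\sum_k\theta_k^2=\Omega(n)$.

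Let $p^\circ$ be the exchangeable distribution with $|S|$ uniform on $\{0,\dots,n\}$, and define $p=p_n$ by
\[
 p(S)=p^\circ(S)\bigl(1+\xi(S)\,\one_{|\xi(S)|\le1}\bigr),\qquad\text{where }\ \xi(S)=\frac{\theta_{|S|}\,z(S)}{L\ln L}.
\]
Interchanging the two halves of $N$ changes the sign of $\xi$. So $p$ is a probability distribution with $\bar p=p^\circ$. A uniformly random coalition of any given size satisfies $\Pr(|z(S)|\ge x)\le2e^{-x^2/(2n)}$ for $x>0$ \citep[Thms.~2 and~4]{Ho63}. Hence $|\xi|>1$ has probability $e^{-\Omega(\ln^2L)}$ under $p^\circ$. Since $\xi=O(L)$, we get
\begin{equation}\label{eq:xi}
 \mu(g)=\E_{p^\circ}[\xi(S)g(S)]+O(L^{-4})\quad\text{for all }g\colon2^N\to[0,1].
\end{equation}

\medskip\noindent\emph{Lower bound on $\sigma(p)$.}
Let $\chi(x)=\max\{-L,\min\{L,x\}\}$ and $y(S)=\theta_{|S|}\,\chi(z(S))$. Adding one player changes $y$ by at most an absolute constant $\kappa>0$, and $y(\varnothing)=0$. So $g(S)=(|S|+y(S)/\kappa)/(2n)$ starts at $0$ and has increments in $[0,1/n]$. Lemma~\ref{lem:lip} and eq.~(\ref{eq:xi}) give
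\[
 2\sigma(p)\ge\frac{\E_{p^\circ}\bigl[\theta_{|S|}^2\,z(S)\,\chi(z(S))\bigr]}{2\kappa\,nL\ln L}-O(L^{-4}).
\]
Given $|S|=s\in[n/4,3n/4]$, variable $z(S)$ has second moment $s(n-s)/(n-1)\ge\frac34L^2$ and, by the tail bound, fourth moment $O(L^4)$. By the Paley-Zygmund inequality, $|z(S)|\ge L/2$ with probability $\Omega(1)$. The integrand in the numerator is nonnegative, so the numerator is $\Omega(L^2)$. Thus $\sigma(p)=\Omega(1/(L\ln L))$.

\medskip\noindent\emph{Upper bound on $\eps(p)$.}
Under $p^\circ$, the chain is uniform and $S=C_k$ for an independent uniform index $k\in\{0,\dots,n\}$. So, for a simple game $v$ and a player $i$, eq.~(\ref{eq:xi}) gives
\begin{equation}\label{eq:err}
 \varphi_i^p(v)-\varphi_i(v)=\frac{\E\bigl[\bigl(v(P_i+i)-v(P_i)\bigr)\sum_k\theta_kz(C_k)\bigr]}{(n+1)L\ln L}+O(L^{-4}).
\end{equation}
Condition on $P_i=T$ with $|T|=t$, and read fractions with numerator zero as zero. The mean of $z(C_k)$ is $\frac kt\,z(T)$ for $k\le t$. Because $z(N)=0$, it is $\frac{n-k}{n-t-1}\,z(T+i)$ for $k>t$. Summation by parts gives
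\begin{align*}
 \sum_{k\le t}k\,\theta_k&=L^2\bigl[t(\gamma_{t+1}-\gamma_t)-\gamma_t\bigr],\\
 \sum_{k>t}(n-k)\,\theta_k&=-L^2\bigl[(n-t-1)(\gamma_{t+1}-\gamma_t)+\gamma_{t+1}\bigr].
\end{align*}
The conditional mean of $\sum_k\theta_kz(C_k)$ therefore is $-L^2\,\Psi(T)$ with
\[
 \Psi(T)=(\gamma_{t+1}-\gamma_t)\,z_i+\frac{\gamma_t}t\,z(T)+\frac{\gamma_{t+1}}{n-t-1}\,\bigl(z(T)+z_i\bigr).
\]
We claim that $\E[f(P_i)\Psi(P_i)]=O(1/n)$ for every monotone $f\colon2^{N-i}\to[0,1]$. Using this in (\ref{eq:err}) for $f(T)=v(T+i)$ and $f(T)=v(T)$ gives $\eps(p)=O(L^{-3})$, as required.

To prove the claim, note that $t$ is uniform on $\{0,\dots,n-1\}$. Let $\E_t$ and $\operatorname{Cov}_t$ refer to a uniformly random $t$-element subset $T$ of $N-i$. The first term of $\Psi$ contributes $\frac{z_i}n\sum_t(\gamma_{t+1}-\gamma_t)\,\E_tf$. This is $O(1/n)$ by summation by parts, since $\E_tf$ is monotone in $t$. The two fractions in $\Psi$ are $O(1/n)$, and $|\E_tz(T)|\le1$. So it is enough to show
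\begin{equation}\label{eq:cov}
 \sum_{j\in N-i}\ \sum_{t=1}^{n-2}\bigl|\operatorname{Cov}_t\bigl(f(T),\one_{j\in T}\bigr)\bigr|\le2n .
\end{equation}
Let $f_j^0(k)$ and $f_j^1(k)$ be the means of $f(T)$ and $f(T+j)$ over the $k$-element subsets $T$ of $N-i-j$. The covariance equals $\frac t{n-1}\bigl(1-\frac t{n-1}\bigr)\bigl[f_j^1(t-1)-f_j^0(t)\bigr]$. In absolute value this is at most
\[
 \bigl[f_j^1(t-1)-f_j^0(t-1)\bigr]+\bigl[f_j^0(t)-f_j^0(t-1)\bigr].
\]
Summed over $t$, the second bracket gives at most $1$. The first gives at most $n-1$ times the Shapley value of $j$ in the game $f-f(\varnothing)$ on $N-i$. These Shapley values add up to at most $1$, which proves (\ref{eq:cov}). \hfill$\square$

\end{document}
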